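# Minimax threshold design for an array of bithreshold elements with unknown noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how well a parallel array of $N$ symmetric bithreshold elements can transmit a weak signal when its thresholds must be fixed without full knowledge of the noise. The channel noises are independent and identically distributed, the signal is Gaussian with variance of order $1/N$, and $N\to\infty$. Efficiency is measured against the average of the unquantized inputs. If only the noise variance is known, a common threshold guarantees nothing. The best guarantee with unequal thresholds is $0.596\ldots$ for a summing center and $2/3$ for an optimal center, and explicit designs attain both. If the noise is Gaussian and its standard deviation is known within a factor $R$, the best guarantees exceed $2/\pi$ by amounts of exact order $R^{-0.601\ldots}$ and $R^{-0.53\ldots}$. If the shape is unknown as well, they are asymptotic to $4/\ln^2R$ and $2/\ln R$ for large $R$.

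## I. INTRODUCTION

Noise can make a nonlinear system respond to a signal that it would otherwise miss. This effect, stochastic resonance, has been studied in many settings since the work of Benzi *et al.* [1,2]. It is usually strongest at one noise level, so the system has to be matched to its noise.

Parallel arrays relax this requirement. Collins *et al.* found that a summing network of noisy neurons works over a wide range of noise levels [3], and Stocks found that arrays benefit from noise even above threshold [4]. Sato, Ueda and Munakata considered elements with two thresholds $\pm\Lambda$ and three outputs [5]. For a weak signal in Gaussian noise they obtained the normalized power norm and recommended a threshold of 0.63 standard deviations. The maximum of their formula lies more precisely at 0.612, the classical three-level quantizer threshold [6,7]. There the array keeps a fraction 0.810 of the available signal-to-noise ratio.

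This rule presupposes both the shape and the strength of the noise. Much later work makes the same assumption. McDonnell *et al.* optimized unequal thresholds numerically for given Gaussian noise [8]. Kar *et al.* [9] and Kipnis and Duchi [10] designed one-bit quantizers for the worst signal value under a given noise law.

Unknown noise is the subject of robust statistics. Hodges and Lehmann found the least efficiency of the Wilcoxon test over noise laws [11]. Huber certified least favourable laws by pointwise differential inequalities [12], an idea that we use below. Poor and Thomas treated quantizers for contaminated noise [13]. For one-bit messages, Luo [14] and Lau and Scarlett [15] gave distribution-free schemes whose guarantees hold up to constant factors. Cai and Wei showed that an unknown Gaussian variance raises the cost of noninteractive distributed estimation [16]. We know of no earlier determination of the constants or exponents obtained here.

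Our aim is to find how much efficiency the array of Ref. [5] can guarantee when either assumption, or both, is removed. We keep symmetric elements and independent, identically distributed noises. For a weak Gaussian signal and a large array, we prove the following by constructions and matching upper bounds. Here $\sigma$ is the standard deviation of the noise.

| Known about the noise | Summing center | Optimal center |
|---|---|---|
| $\sigma$ only | $0.596\ldots$ | $2/3$ |
| Gaussian, $1\le\sigma\le R$ | $2/\pi+\Theta(R^{-0.601\ldots})$ | $2/\pi+\Theta(R^{-0.53\ldots})$ |
| $1\le\sigma\le R$ only, $R\to\infty$ | $(4+o(1))/\ln^2R$ | $(2+o(1))/\ln R$ |

Section II defines the array and its guaranteed efficiency. Section III derives two general estimates and then the three rows of the table. Section IV evaluates the designs for some particular noises, and Sec. V concludes.

## II. MODEL

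The elements have no memory, so we suppress time and replace time averages by expectations. Element $i$ receives $x_i=s+\xi_i$ and emits

$$
y_i=\begin{cases}1,&x_i>\Lambda_i,\\0,&|x_i|\le\Lambda_i,\\-1,&x_i<-\Lambda_i,\end{cases}\qquad \Lambda_i\ge0 .
$$

The noises are independent of each other and of $s$. They have a common law with mean zero and variance $D=\sigma^2$. The signal is centered Gaussian with variance $\varepsilon^2=\gamma/N$, where $\gamma>0$ is fixed. This is the scale on which $N$ channels just resolve the signal.

The *summing center* of Ref. [5] outputs $Y=N^{-1}\sum_i y_i$. The *optimal center* outputs $Y=E[s\mid y_1,\dots,y_N]$, computed with the true noise law. No function of the outputs correlates better with $s$.

The normalized power norm $C_1$ is the correlation coefficient of $s$ and $Y$. Following Ref. [5], write $C_1^2=c_1/(1+c_1)$, with $c_1=0$ if $Y$ is constant. Then

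$$
c_1=\frac{\varepsilon^2\,(\text{slope})^2}{\text{residual variance}},\tag{1}
$$

where slope and residual refer to the linear regression of $Y$ on $s$. The average of the $x_i$ has $c_1=\gamma/D$, so we define the efficiency as

$$
\eta=Dc_1/\gamma .
$$

Let $\mathcal P_R$ be the class of all centered noise laws with $1\le\sigma\le R$, and let $\mathcal G_R$ consist of its Gaussian members. The guaranteed efficiency for a class $\mathcal C$ is

$$
\sup_{\Lambda_1,\dots,\Lambda_N}\ \inf_{\text{noise}\in\mathcal C}\ \eta .\tag{2}
$$

We write $\eta_{\rm sum}(\mathcal C)$ and $\eta_{\rm opt}(\mathcal C)$ for its large-$N$ value with the two centers. Every statement about these quantities holds for both the lower and the upper limit of (2) as $N\to\infty$, at fixed $R$ and $\gamma$.

Finally, $F(\lambda)=P(|\xi|>\lambda)$, and $f=-F'$ is the density of $|\xi|$ when it exists.

## III. THEORETICAL ANALYSIS

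*Construction of arrays.* Let $m$ be a probability density with support $[0,L]$. Let $w\ge0$ be a weight with $\int w^2m<\infty$. Assume that $h=wm$, extended by zero, is continuous on $[0,\infty)$. Put

$$
\chi(\lambda)=\int_0^\lambda w^2m,\qquad A=E\,h(|\xi|),\qquad B=E\,\chi(|\xi|).
$$

Cut $[0,L]$ into $N$ consecutive intervals $I_i$ of $m$-mass $1/N$. Place $\Lambda_i$ inside $I_i$, and set

$$
w_i=N\int_{I_i}h,\qquad Y=\frac1N\sum_iw_iy_i .
$$

A constant $w$ gives the summing center, up to a factor that does not affect $C_1$.

Let $\rho_N=\max_i\int_{I_i}w^2m$, which tends to zero, and let $\psi(x)=\int_0^xh(|t|)\,dt$. If all elements receive the same input $x$, the Cauchy–Schwarz inequality gives

$$
\Big|\frac1N\sum_iw_iy_i-\psi(x)\Big|\le\max_i\int_{I_i}h\le\sqrt{\rho_N/N}=o(\varepsilon),
\qquad
\frac1N\sum_iw_i^2y_i^2\le\chi(|x|)+\rho_N .
$$

Both $h$ and $\chi$ are bounded and uniformly continuous. Since the noises are independent with a common law, it follows that

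$$
E[Y|s]=E\psi(\xi)+As+r(s),\qquad E\,r(s)^2=o(\varepsilon^2),\qquad E\,{\rm Var}(Y|s)\le\frac{B+o(1)}N .
$$

The error terms are uniform in the noise law. Thus the slope in (1) is $A+o(1)$, and the residual variance is at most $(B+o(1))/N$. We obtain the following.

**Lemma 1.** *For this array, uniformly over all noise laws and over $t\ge0$ in a bounded set,*

$$
\frac{c_1}{\gamma}\ge\frac{(A-o(1))_+^2}{B+o(1)}\ge2tA-t^2B-o(1).
$$

The Gaussian form of the signal was not used. The lemma holds for $s=\varepsilon\zeta$ with any fixed centered $\zeta$ of unit variance.

*Bounds for arbitrary arrays.* Call a family of noises *regular* if each has an even, positive, absolutely continuous density $p$, and the variables $z(\xi)^2$, with $z=-p'/p$, are uniformly integrable over the family. Rescaling by factors in a compact subset of $(0,\infty)$ preserves regularity. The class $\mathcal G_R$ is regular.

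We often specify an even density by its hazard rate $H=f/F$. If the hazard rates are uniformly Lipschitz and lie between two positive constants, the family is regular, because $|z|\le|H'|/H+H$.

Fix a regular family and let $I$ bound $Ez^2$. Then $p\le\sqrt I$ and $|p(x)-p(x')|^2\le I^{3/2}|x-x'|$. For an interval or half-line $J$, consider

$$
\frac{E[z;\xi\in J]^2}{P(\xi\in J)}\le E[z^2;\xi\in J].\tag{3}
$$

The expectation in the numerator is a difference of two values of $p$. Hence a small shift of $J$ changes the numerator and denominator by uniformly small amounts. When the denominator is small, the ratio is small by uniform integrability. The ratio is therefore bounded and uniformly continuous under shifts of $J$.

The Fisher information $I_i(s)$ of $y_i$ is a sum of three such ratios, and $I_i(0)=f(\Lambda_i)^2/F(\Lambda_i)$. So $EI_i(s)=I_i(0)+o(1)$, uniformly. The van Trees inequality [17] states that every estimator satisfies

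$$
E(\hat s-s)^2\ge\Big(\varepsilon^{-2}+\sum_iEI_i(s)\Big)^{-1}.
$$

The best affine function of $Y$ has error $\varepsilon^2/(1+c_1)$. Hence $c_1\le\varepsilon^2\sum_iEI_i(s)$ for every center.

For the summing center, Gaussian integration by parts in $s$ shows that the slope is

$$
a_\varepsilon=\frac1N\sum_iE[p(\Lambda_i-s)+p(\Lambda_i+s)]
=\frac1N\sum_iE\big[z(\xi_i)\,(y_i-E[y_i|s])\big].
$$

The residual variance is at least $b_\varepsilon/N$, where $b_\varepsilon=N^{-1}\sum_iE\,{\rm Var}(y_i|s)$. Thus $c_1/\gamma\le a_\varepsilon^2/b_\varepsilon$.

Let $\mu$ be the empirical distribution of the thresholds. Then $a_\varepsilon$ and $b_\varepsilon$ differ by $o(1)$, uniformly, from $\int f\,d\mu$ and $\int F\,d\mu$. This controls the ratio unless $b_\varepsilon$ is small. For that case, note that an integer-valued variable satisfies $E|y-Ey|\le2{\rm Var}\,y$. Splitting $z$ at $|z|=t$ gives

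$$
a_\varepsilon/\sqrt{b_\varepsilon}\le2t\sqrt{b_\varepsilon}+E[z^2;|z|>t]^{1/2},
$$

so the ratio is then uniformly small. This proves the second estimate.

**Lemma 2.** *Uniformly over all arrays and over a regular family of noises,*

$$
\frac{c_1}\gamma\le\frac{(\int f\,d\mu)^2}{\int F\,d\mu}+o(1)\quad\text{for the summing center},
\qquad
\frac{c_1}\gamma\le\int\frac{f^2}F\,d\mu+o(1)\quad\text{for any center}.
$$

Adding noise cannot evade these bounds. Suppose that an independent symmetric noise $W_i$ is added to input $i$. The new score is a conditional expectation of the old one, so regularity persists. The value $f(\Lambda_i)$ becomes $Ef(|\Lambda_i+W_i|)$, and $F(\Lambda_i)$ becomes at least $EF(|\Lambda_i+W_i|)$. By the Cauchy–Schwarz inequality, Lemma 2 then holds with $\mu$ the average law of the $|\Lambda_i+W_i|$. All our upper bounds on $\eta_{\rm sum}$ and $\eta_{\rm opt}$ are proved for arbitrary probability measures $\mu$, so they cover this case.

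*Known variance, unknown shape.* Take $D=1$. We first check that a common threshold fails. Consider the noise $\pm1$, and the noise that equals $0$ with probability $3/4$ and $\pm2$ otherwise. Smooth both with a narrow Gaussian and restore unit variance.

Every $\Lambda$ is at distance at least $1/2$ from the atoms of $|\xi|$ for one of these two laws. For that law, $f^2/F\to0$ uniformly as the smoothing narrows. Indeed, below the largest atom $f\to0$ while $F$ is bounded below, and above it (3) applies. By Lemma 2, a common threshold guarantees efficiency zero with any center.

For unequal thresholds we look for designs satisfying

$$
2h(\lambda)-\chi(\lambda)=\eta_0\,(2-\lambda^2),\qquad0\le\lambda\le L.\tag{4}
$$

Beyond $L$ the left side is constant and the right side decreases. Thus (4) implies $2A-B\ge\eta_0$ for every noise of unit variance, and Lemma 1 guarantees the efficiency $\eta_0$.

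The first design is

$$
L=\sqrt6,\qquad m(\lambda)=\frac{(L-\lambda)^2(L+2\lambda)}{18},\qquad w(\lambda)=\frac2{L-\lambda}.\tag{5}
$$

Here $\int m=L^4/36=1$, $h=(L-\lambda)(L+2\lambda)/9$ and $\chi=2(L\lambda+\lambda^2)/9$. So (4) holds with $\eta_0=2/3$.

To see that this is optimal, take the triangular noise $F=(1-\lambda/L)_+^2$. It has unit variance, hazard rate $2/(L-\lambda)$, and $f^2/F=2/3$ throughout its support. Cap its hazard rate at a large constant $K$, which is then kept on the rest of the half-line. The resulting noise is regular and has $f^2/F\le2/3$ everywhere. Its variance tends to 1 as $K\to\infty$. After rescaling to unit variance, Lemma 2 gives $\eta_{\rm opt}(\mathcal P_1)\le2/3$.

For the summing center, the weight must be constant. For $\ell>0$ put

$$
u=1-(1+\ell)e^{-\ell},\qquad L=\ell/\sqrt u,\qquad w=2\sqrt u,
$$

$$
m(\lambda)=\frac{2\sqrt u}{\ell^2-2u}\Big[1+\sqrt u\,\lambda-(1+\ell)e^{\sqrt u\,\lambda-\ell}\Big].\tag{6}
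$$

Because $(1+y)e^{-y}$ decreases, $m$ is positive on $[0,L)$ and vanishes at $L$. With $y=\sqrt u\,\lambda$, its distribution function is

$$
M=\frac2{\ell^2-2u}\Big[y+\frac{y^2}2-(1+\ell)\big(e^{y-\ell}-e^{-\ell}\big)\Big].
$$

Thus $M=1$ at $y=\ell$, and $dM/dy-M=(2u-y^2)/(\ell^2-2u)$. Since $2h-\chi=4u\,(dM/dy-M)$, Eq. (4) holds with

$$
\eta_0=\frac{4u^2}{\ell^2-2u}.\tag{7}
$$

The matching upper bound needs a noise chosen in response to the array. For $q\in[0,1]$ and $K\ge2$, define $F_q$ by

$$
F_q(0)=1,\qquad f_q=-F_q'=\min(F_q+q,\;KF_q),
$$

and let $D_q$ be the variance of the corresponding symmetric noise. The hazard rates lie in $[1,K]$ and have Lipschitz constant at most $K^2$. These noises, rescaled to unit variance, therefore form a regular family. For a given array set

$$
a_q=\int f_q(\lambda\sqrt{D_q})\,d\mu,\qquad b_q=\int F_q(\lambda\sqrt{D_q})\,d\mu .
$$

Lemma 2 bounds the efficiency by $D_qa_q^2/b_q+o(1)$.

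The ratio $a_q/b_q$ is continuous in $q$. It equals 1 at $q=0$ and is at least 2 at $q=1$. Choose $q$ with $a_q=2b_q$. Since $f_q\le F_q+q$, we have $b_q\le q$, and hence

$$
D_q\,a_q^2/b_q=4D_qb_q\le4qD_q .
$$

Write $q=1/(e^\ell-1)$. Without the cap $K$, the tail would be $[(1+q)e^{-\lambda}-q]_+$, which has second moment $2q(e^\ell-1-\ell-\ell^2/2)$. The cap acts only once $F_q\le1/(K-1)$, and it starts at some $\lambda\le\ln K$. Its effect on $D_q$ therefore vanishes uniformly in $q$ as $K\to\infty$. Consequently

$$
\eta_{\rm sum}(\mathcal P_1)\le\max_{\ell>0}\frac{8\,(e^\ell-1-\ell-\ell^2/2)}{(e^\ell-1)^2}.\tag{8}
$$

The function in (8) vanishes at both ends. Using $e^\ell-1-\ell=ue^\ell$, its stationarity condition becomes

$$
\ell^2=(1+e^\ell)\big(1-(1+\ell)e^{-\ell}\big).\tag{9}
$$

At a root of (9), both (7) and the function in (8) equal $4u/(e^\ell-1)$.

The positive root is unique. The right side of (9) minus the left side vanishes at zero and tends to infinity. Its derivative is $\ell$ times the convex function $(e^\ell-1)/\ell+e^{-\ell}-2$, which starts at zero with negative slope. We have proved the first row of the table.

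**Theorem 1.** *Let $\ell=1.126\ldots$ be the positive root of (9). Then*

$$
\eta_{\rm sum}(\mathcal P_1)=\frac{4\big(1-(1+\ell)e^{-\ell}\big)}{e^\ell-1}=0.596\ldots,
\qquad
\eta_{\rm opt}(\mathcal P_1)=\frac23 .
$$

*These values are attained by the designs (6) and (5), respectively. Neither design uses the shape of the noise.*

*Gaussian shape, unknown variance.* Define

$$
\alpha(\sigma)=\int e^{-\lambda^2/2\sigma^2}d\mu,\qquad
b(\sigma)=\int{\rm erfc}\Big(\frac\lambda{\sqrt2\sigma}\Big)d\mu,\qquad
\kappa(\lambda)=\frac{e^{-\lambda^2}}{{\rm erfc}(\lambda/\sqrt2)} .
$$

The two efficiency bounds of Lemma 2 become $(2/\pi)\alpha^2/b$ and $(2/\pi)\int\kappa(\lambda/\sigma)\,d\mu$. Below, $c$ and $C$ denote positive absolute constants.

The function $\kappa$ is log-concave, since the hazard rate of the normal law has derivative below 1. Also $\kappa(0)=1$, $\kappa'(0)=\sqrt{2/\pi}$ and $\kappa\le Ce^{-\lambda^2/4}$. So $\kappa-1$ changes sign exactly once, at some $\lambda_+>0$.

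Zero thresholds give $2/\pi$ at every $\sigma$. A common threshold that does at least as well at $\sigma=1$ must be at most $\lambda_+$. It then gains only $O(1/R)$ at $\sigma=R$.

To do better, introduce

$$
g_{\rm sum}(\lambda)=2e^{-\lambda^2/2}-{\rm erfc}(\lambda/\sqrt2)-1,\qquad g_{\rm opt}(\lambda)=\kappa(\lambda)-1 .
$$

Both functions vanish at zero with slope $\sqrt{2/\pi}$, and both tend to $-1$ at infinity. For each of them define an exponent $\beta\in(0,1)$ by

$$
\int_0^\infty g(\lambda)\,\lambda^{-1-\beta}d\lambda=0.\tag{10}
$$

For $g_{\rm opt}$, the integral runs from $-\infty$ to $+\infty$ as $\beta$ runs from 0 to 1. It is strictly increasing after multiplication by $\lambda_+^\beta$, so the root $\beta_{\rm opt}$ is unique.

For $g_{\rm sum}$, let $S=\sin\theta$ with $\theta$ uniform on $(0,\pi/2)$. Craig's formula [18] states that ${\rm erfc}(x)=E\,e^{-x^2/S^2}$ for $x\ge0$. The integral in (10) therefore equals

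$$
(ES^{-\beta}-2)\int_0^\infty(1-e^{-\lambda^2/2})\lambda^{-1-\beta}d\lambda .
$$

Hence $\beta_{\rm sum}$ is the unique solution of

$$
ES^{-\beta}=\frac{\Gamma\big((1-\beta)/2\big)}{\sqrt\pi\,\Gamma(1-\beta/2)}=2 .\tag{11}
$$

The construction is the same for both centers. Choose $\lambda_0<1<\lambda_1$ so that $\lambda/2\le g(\lambda)\le\lambda$ on $[0,\lambda_0]$ and $g\le-1/2$ on $[\lambda_1,\infty)$. Let $\varphi(x)=\min\{1,(2-x)_+\}$, and put

$$
m_0(\lambda)=\Big[\max(\lambda,\lambda_0)^{-1-\beta}+K(\lambda_0-\lambda)_+\Big]\,\varphi\Big(\frac\lambda{\lambda_1R}\Big).
$$

By (10), for $1\le\sigma\le R$,

$$
\int g(\lambda/\sigma)\,m_0\,d\lambda=\int g(\lambda/\sigma)\,\big(m_0-\lambda^{-1-\beta}\big)\,d\lambda .
$$

We split the right side into three ranges.

- On $[0,\lambda_0]$ the contribution is at least $\sigma^{-1}\big[K\lambda_0^3/12-\lambda_0^{1-\beta}/(1-\beta)\big]$. This is nonnegative for a large absolute constant $K$.
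- On $[\lambda_0,\lambda_1R]$ the integrand vanishes.
- Beyond $\lambda_1R$ both factors are nonpositive. The contribution is at least $\frac12\int_{2\lambda_1R}^\infty\lambda^{-1-\beta}d\lambda$.

The mass of $m_0$ is bounded independently of $R$. Its normalization $m$ therefore satisfies

$$
\int g(\lambda/\sigma)\,m\,d\lambda\ge cR^{-\beta},\qquad1\le\sigma\le R .
$$

For the summing center apply Lemma 1 with $w=1$ and $t=\sqrt{2/\pi}/\sigma$. For the optimal center apply it with $w=f/F$ and $t=1$. These last weights depend on $\sigma$, but the thresholds do not, and the error terms are uniform on $[1,R]$. In both cases

$$
\eta\ge\frac2\pi\Big(1+\int g(\lambda/\sigma)\,m\,d\lambda\Big)-o(1)\ge\frac2\pi+cR^{-\beta}-o(1).
$$

We turn to the upper bounds, beginning with the optimal center. Put $G(t)=\int_0^tg_{\rm opt}(x)x^{-1-\beta}dx$. The single sign change, the bound $g_{\rm opt}\ge-1$ and Eq. (10) give $0\le G(t)\le t^{-\beta}/\beta$. For every threshold $\lambda$, therefore,

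$$
\int_1^Rg_{\rm opt}(\lambda/\sigma)\,\sigma^{\beta-1}d\sigma=\lambda^\beta\big[G(\lambda)-G(\lambda/R)\big]\le\frac1\beta .
$$

Averaging over $\mu$ shows that some $\sigma\in[1,R]$ has $\int g_{\rm opt}(\lambda/\sigma)\,d\mu\le1/(R^\beta-1)$.

For the summing center the efficiency is nonlinear in $\mu$. Let $1+\delta=\min_{[1,R]}\alpha^2/b$, and assume $\delta>0$. Two applications of the Cauchy–Schwarz inequality give

$$
1+\delta\le\int\kappa\,d\mu\le C\int e^{-\lambda^2/4}d\mu\le C\sqrt{\alpha(1)} .
$$

Thus $\delta\le C$. Since $\alpha$ is nondecreasing, $v=-\ln\alpha$ satisfies $0\le v\le C$ on $[1,R]$.

Craig's formula gives $b(\sigma)=E\,\alpha(\sigma S)$. Put $\pi_\sigma=P(\sigma S<1)$, which is at most $1/\sigma$. For $\sigma\ge2$, Jensen's inequality yields

$$
-\ln b(\sigma)\le-\ln(1-\pi_\sigma)+E[v(\sigma S)\mid\sigma S\ge1]\le E[v(\sigma S);\sigma S\ge1]+C/\sigma .
$$

Consequently

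$$
\ln(1+\delta)+2v(\sigma)\le E[v(\sigma S);\sigma S\ge1]+C/\sigma.\tag{12}
$$

After enlarging $C$, this also holds for $1\le\sigma\le2$, where the left side is bounded.

Multiply (12) by $\sigma^{\beta-1}$ and integrate over $[1,R]$. Substituting $t=\sigma S$ and using (11), we find

$$
\int_1^RE[v(\sigma S);\sigma S\ge1]\,\sigma^{\beta-1}d\sigma
\le ES^{-\beta}\int_1^Rv(t)\,t^{\beta-1}dt=2\int_1^Rv(t)\,t^{\beta-1}dt .
$$

The terms containing $v$ cancel. What remains is

$$
\ln(1+\delta)\,\frac{R^\beta-1}\beta\le\frac C{1-\beta},
$$

so $\delta\le CR^{-\beta}$ for $R\ge2$. This establishes the second row.

**Theorem 2.** *There are absolute constants $c,C>0$ such that, for all $R\ge2$ and for either center,*

$$
\frac2\pi+cR^{-\beta}\le\eta(\mathcal G_R)\le\frac2\pi+CR^{-\beta}.
$$

*The exponent is $\beta_{\rm sum}=0.601\ldots$, defined by (11), for the summing center. It is $\beta_{\rm opt}=0.53\ldots$, defined by (10) with $g=\kappa-1$, for the optimal center.*

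*Unknown shape and unknown variance.* For large $R$ put $\omega=1/\ln R$ and $R'=R\ln R$. First take

$$
h(\lambda)=\varphi(\lambda/R'),\qquad w=Z(\lambda+\omega),\qquad m=h/w,
$$

where the normalizing constant is $Z=\int h/(\lambda+\omega)\,d\lambda=(1+o(1))\ln R$.

For every noise in $\mathcal P_R$, Chebyshev's inequality gives $A\ge1-\omega^2$. Moreover, $\chi\le Z(\lambda^2/2+\omega\lambda)$, so $B\le ZD(1/2+\omega)$. By Lemma 1 these fixed weights guarantee $(2-o(1))/\ln R$.

For the upper bound, consider the symmetric noise with $F=e^{-\lambda^2}$. It has unit variance, and

$$
j(\lambda)=\frac{f^2}F=4\lambda^2e^{-\lambda^2},\qquad\int_0^\infty j(\lambda)\,\frac{d\lambda}\lambda=2 .
$$

Rescale this noise by $\sigma$, with $\ln\sigma$ uniform on $[0,\ln R]$. For every threshold $\Lambda$, the average of $j(\Lambda/\sigma)$ is at most $2/\ln R$.

To apply Lemma 2, replace the hazard rate $2\lambda$ by $\min(\delta+2\lambda,1/\delta)$ and restore unit variance. This noise is regular, and its function $f^2/F$ converges uniformly to $j$ as $\delta\to0$. Hence $\eta_{\rm opt}(\mathcal P_R)\le2/\ln R$.

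For the summing center take $w=1$ and

$$
M_0(\lambda)=\ln^2(5+\lambda/\omega),\qquad m=\frac{\big(M_0'-M_0'(R')\big)_+}{Z},
$$

where now the normalizing constant satisfies $Z\le M_0(R')=(1+o(1))\ln^2R$.

Because $5>e^{3/2}$, the function $M_0'$ is decreasing and convex, and so is $m$. Hence $\chi$ is increasing and concave. Jensen's inequality and $E|\xi|\le\sigma$ give

$$
A\ge m(\sigma)\ge\frac{(1-\vartheta)M_0'(\sigma)}Z,\qquad B\le\chi(\sigma)\le\frac{M_0(\sigma)}Z,
$$

where $\vartheta=M_0'(R')/M_0'(R)\to0$. Since $M_0'^2/M_0=4/(5\omega+\lambda)^2$, Lemma 1 guarantees

$$
\frac{4(1-\vartheta)^2}{(1+5\omega)^2Z}=\frac{4-o(1)}{\ln^2R}.
$$

For the converse, fix a small $\delta>0$. Take a hazard rate equal to $\delta$ on $[0,1-\delta]$ that then rises linearly to a large constant, steeply enough to make the variance less than 1. Enlarge the noise to unit variance. It is regular, and its hazard rate is at most $\delta$ on $[0,1-\delta]$. Therefore

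$$
f(\lambda)\le\frac{\lambda f(\lambda)}{1-\delta}+\delta F(\lambda).
$$

Rescale this noise by $\sigma$ and put $b(\sigma)=\int F(\lambda/\sigma)\,d\mu$. The square root of the efficiency bound in Lemma 2 is

$$
\frac{\int f(\lambda/\sigma)\,d\mu}{\sqrt{b(\sigma)}}\le\frac2{1-\delta}\,\frac{d\sqrt b}{d\ln\sigma}+\delta .
$$

Since $0\le\sqrt b\le1$, the derivative is at most $1/\ln R$ at some $\sigma\in[1,R]$. Letting $\delta\to0$ completes the third row.

**Theorem 3.** *For every $R>1$,*

$$
\eta_{\rm sum}(\mathcal P_R)\le\frac4{\ln^2R},\qquad\eta_{\rm opt}(\mathcal P_R)\le\frac2{\ln R}.
$$

*Both bounds are attained up to a factor $1-o(1)$ as $R\to\infty$. The second is attained by a linear center whose weights do not depend on the noise.*

## IV. NUMERICAL EVALUATION

The values in this section come from the formulas above, not from simulation, and no proof depends on them. Equation (9) gives $\ell\approx1.1265$ and $u\approx0.3107$. The design (6) thus spreads its thresholds over about $[0,2.02\sigma]$, while (5) uses $[0,2.45\sigma]$. Equation (11) gives $\beta_{\rm sum}\approx0.601$, and quadrature of (10) gives $\beta_{\rm opt}\approx0.53$.

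The table compares three arrays for noises of unit variance. The first numerical column is the weak-signal efficiency $f^2/F$ at $\Lambda=0.63$. The other two are the values $A^2/B$ of Lemma 1.

| Noise | Common threshold 0.63 | Design (6), summing | Design (5), weighted |
|---|---|---|---|
| Gaussian | 0.810 | 0.644 | 0.684 |
| Uniform | 0.524 | 0.597 | 0.667 |
| $\pm1$ | 0 | 0.605 | 0.670 |

The minimax designs give up some efficiency for Gaussian noise. In return, they never fall below the values in Theorem 1.

## V. CONCLUSION

We have determined what a large array of symmetric bithreshold elements can guarantee for a weak Gaussian signal in independent, identically distributed noise that is only partly known. With known variance, an explicit threshold distribution secures the efficiency $0.596\ldots$ for every noise shape. Fixed weights, with a second distribution, raise this to $2/3$, and no center can guarantee more. For Gaussian noise of uncertain strength, a power-law distribution of thresholds keeps an advantage over $2/\pi$ that decays with the best possible exponent. When both shape and strength are uncertain, the guarantee decays logarithmically, and it decays faster for the summing center. Adding independent symmetric noise improves none of these limits.

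We have not determined the prefactors in Theorem 2, and the upper bounds are not claimed for asymmetric elements. Within the symmetric model, the results prescribe the thresholds of a sensor array that cannot be calibrated to its noise.
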